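# Borel summability of equilibrium propagation of chaos for attractive mean-field Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the invariant law of $n$ Langevin particles that interact through an attractive (positive semidefinite) two-body kernel. The kernel is either Hölder continuous on a compact space, with arbitrary rank, or comes from a quadratic attraction on $\mathbb R^d$ with a confinement that is a bounded perturbation of a uniformly convex one. The interaction need not be small. We prove that if the invariant measure map of the mean-field dynamics has a single fixed point, and this point is nondegenerate, then the $1/n$ expansions of the partition function and of all marginals are Borel summable. These series can diverge, yet they give back the particle equilibrium exactly, for every $n$, as a quotient of two Borel sums. When all fixed points are nondegenerate, uniqueness is also necessary: every mean-field equilibrium, stable or not, appears in the continuation of the particle equilibrium to complex $n$. An example shows that an arbitrarily weak repulsion can destroy summability. The proof combines a contour built from a convex projection with Gaussian isoperimetry.

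## Introduction

This paper takes up the setting of [1]. Consider the mean-field Langevin equation and its particle system,

$$dX_t=\sqrt2\,dB_t-\mathcal D_mH(\mu_t,X_t)\,dt,\qquad dX^{(j)}_t=\sqrt2\,dB^{(j)}_t-\mathcal D_mH(\mu_{\mathbf X_t},X^{(j)}_t)\,dt .$$

Here $\mu_t$ is the law of $X_t$, $\mu_{\mathbf x}=\frac1n\sum_{j\le n}\delta_{x_j}$, and $\mathcal D_mH=\nabla\frac{\delta H}{\delta m}$. We consider two-body energies

$$H(\mu)=\int V\,d\mu-\frac12\iint K(x,y)\,\mu(dx)\mu(dy).$$

The equilibria of the nonlinear equation are the fixed points of the *invariant measure map*

$$\Phi(\mu)(dx)\propto \exp\Big(-V(x)+\int K(x,y)\mu(dy)\Big)dx .$$

The particle system has the invariant law

$$\mu^{(n)}(d\mathbf x)=Z_n^{-1}e^{-nH(\mu_{\mathbf x})}d\mathbf x ,$$

whose $k$-particle marginal we denote by $\mu^{n,k}$. The law $\mu^{(n)}$ is also the equilibrium of the positions in the kinetic system with linear friction at the same temperature.

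Under a smallness condition on the interaction, [1] proves two things side by side, in the line of [2]. The map $\Phi$ is a contraction, and chaos propagates uniformly in time with a Fournier–Guillin error. That paper asks for a smaller error. We consider the limiting form of this question at equilibrium: *can the error be removed altogether by summing all corrections to the mean-field limit, and what property of $\Phi$ decides this?*

Much is known about the size of the corrections. For first-order estimates, see [3, 4] at equilibrium and [5] along the dynamics. Expansions to any fixed order in $1/n$ follow from Laplace's method at equilibrium [6, 7], and from master equations or cumulant hierarchies along the dynamics [8, 9, 10]. An asymptotic expansion cannot detect an error such as $e^{-cn}$, however good its remainder bounds are. Borel summability is the stronger statement that the series, resummed by a universal procedure, leaves no error.

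Borel summability in $1/N$ is known for particular $O(N)$-symmetric models: quartic vector models [11, 13], and the $N$-vector model at high temperature [12]. Stationary phase on Hilbert spaces, including summability under a smallness condition, was developed in [14, 15] for perturbations that are Fourier transforms of measures. In finite dimension, the link between Borel singularities and other critical points is classical [16], and so is pushing a contour along the gradient of the phase [17]. Our contribution concerns general attractive kernels, which have infinite rank. It needs neither symmetry nor smallness, and it gives a necessary and sufficient condition in the nondegenerate case.

Here is the method. The Hubbard–Stratonovich transformation [18] turns $\mu^{(n)}$ into a Gaussian integral in which $n$ is a parameter. For complex $n$, infinitely many coordinates must be rotated by exactly half the argument of $n$, since otherwise the total mass is infinite. But the integrand is holomorphic only in a thin tube around the real space. We project the gradient of the action onto the cross-section of the tube and use the result as the imaginary part of the contour. The cost of this truncation is the exponential of half a squared distance to a convex set, which is exactly what Gaussian isoperimetry controls.

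**Main contributions.** We treat the attractive kernels of Assumption A1.1 below.

1. *One equilibrium.*
   - If $\Phi$ has a single fixed point and it is nondegenerate, the corrections to propagation of chaos are Borel summable and determine $\mu^{n,k}$ for every $n\ge k$ (Theorem 1.1).
   - This applies whenever the contraction hypothesis of [1] also holds (Theorem 1.2).
2. *Several equilibria, all nondegenerate.*
   - The particle equilibrium extends holomorphically to $\operatorname{Re}n>0$. On vertical lines it is asymptotic to a sum over all fixed points of $\Phi$ (Theorem 1.3).
   - All marginals are Borel summable if and only if there is only one fixed point (Theorem 1.4).

**Plan of the paper.** Section 1 contains the assumptions, theorems, comments and examples. Section 2 rewrites the problem as a Gaussian integral. Section 3 contains the proofs.

## 1 Assumptions and main theorems

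### 1.1 Settings and assumptions

**Settings.** The state space $E$ is $\mathbb R^d$ or a compact Riemannian manifold. The potential $V$ is continuous and normalized so that $m=e^{-V}dx$ is a probability measure. Our statements concern only $\mu^{(n)}$ and $\Phi$, so no differentiability is needed. We write $\mu(f)=\int f\,d\mu$, and we denote the free energy by

$$\mathcal F(\mu)=H(\mu)+\int\log\frac{d\mu}{dx}\,d\mu .$$

At a fixed point $\mu$, the linearization of $\Phi$ acts on the mean-zero functions $u\in L^2(\mu)$ by

$$T_\mu u(x)=\int K(x,y)u(y)\mu(dy)-\iint K(x',y)u(y)\,\mu(dy)\mu(dx').$$

Under A1.1 this operator is nonnegative and of trace class. We call $\mu$ *nondegenerate* if $1$ is not an eigenvalue of $T_\mu$. Its *index* $\operatorname{ind}(\mu)$ is the number of eigenvalues larger than $1$.

For $\sigma>0$, let $\mathbb S_\sigma=\{t\in\mathbb C:\operatorname{dist}(t,[0,\infty))<\sigma\}$. A sequence $(u_n)$ is *Borel summable* if there is a function $\mathcal B$, holomorphic and of at most exponential growth on some $\mathbb S_\sigma$, such that

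$$u_n=n\int_0^\infty e^{-nt}\mathcal B(t)\,dt\qquad\text{for all large }n. \tag{1.1}$$

Integration by parts then gives an asymptotic expansion $u_n\sim\sum_j c_jn^{-j}$, and $\mathcal B(t)=\sum_j c_jt^j/j!$ near $0$. Thus the coefficients determine $u_n$ exactly. It also shows that the right side of (1.1) is bounded and holomorphic on a right half-plane, and tends to $\mathcal B(0)$ there as $|n|\to\infty$.

**Assumptions.**

**A1.1 (Attractive interaction).** One of the following holds.

- **(a)** $K(x,y)=K_0(\iota(x),\iota(y))$, where $\iota$ is a measurable map from $E$ to a compact subset of a Euclidean space, and $K_0$ is a Hölder continuous positive semidefinite kernel on that set.
- **(b)** $E=\mathbb R^d$ and $K(x,y)=\beta\,x\cdot y$ with $\beta>0$. Moreover $V=V_0+V_1$, where $V_1$ is bounded and $\nabla^2V_0\ge\lambda I$ for some $\lambda>\beta$. In this case $\Phi$ acts on $\mathcal P_1(\mathbb R^d)$.

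**A1.2 (Nondegeneracy).** Every fixed point of $\Phi$ is nondegenerate.

### 1.2 Main results for a unique equilibrium

**Theorem 1.1 (Exact resummation of propagation of chaos).** *Assume A1.1. Suppose that $\Phi$ has exactly one fixed point $\mu_\infty$, and that it is nondegenerate. Then there are $C,\sigma>0$ with the following property. For every $k\ge1$ and every bounded measurable $f:E^k\to\mathbb R$, there are coefficients satisfying*

$$c_0(f)=\frac{\mu_\infty^{\otimes k}(f)}{\sqrt{\det(I-T_{\mu_\infty})}},\qquad |c_j(f)|\le 2^kC^{j+1}j!\,\|f\|_\infty,$$

*such that $\mathcal B_f(t)=\sum_jc_j(f)t^j/j!$ extends holomorphically to $\mathbb S_\sigma$, is $O(e^{r|t|})$ there for every $r>0$, and satisfies*

$$e^{n\mathcal F(\mu_\infty)}Z_n\,\mu^{n,k}(f)=n\int_0^\infty e^{-nt}\mathcal B_f(t)\,dt\qquad\text{for every integer }n\ge k .$$

*In particular,*

$$\mu^{n,k}(f)=\frac{\int_0^\infty e^{-nt}\mathcal B_f(t)\,dt}{\int_0^\infty e^{-nt}\mathcal B_1(t)\,dt}\qquad\text{for every integer }n\ge k .$$

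*The sequence $(\mu^{n,k}(f))_n$ is itself Borel summable.*

*Proof.* See Section 3.2.

**Theorem 1.2 (The contraction regime).** *Assume A1.1 with $E=\mathbb R^d$ and $V,K$ of class $C^2$. Assume also the hypothesis of [1, Theorem 1.1]: for all $\mu$ and $x$,*

$$\nabla_x\mathcal D_mH(\mu,x)\ge\underline\lambda I,\qquad\text{where }\ \underline\lambda>L:=\sup\|\nabla_x\nabla_yK\|_{\rm op}.$$

*Then the conclusions of Theorem 1.1 hold.*

*Proof.* See Section 3.2.

### 1.3 Main results for several equilibria

**Theorem 1.3 (Complex particle numbers detect every equilibrium).** *Assume A1.1 and A1.2. Then $\Phi$ has finitely many fixed points $\mu_1,\dots,\mu_N$, with $N\ge1$. For every bounded measurable $f:E^k\to\mathbb R$, there is a unique holomorphic function $\mathcal Z_f$ on $\{\operatorname{Re}n>0\}$ such that*

- *$\mathcal Z_f(n)=Z_n\mu^{n,k}(f)$ for all integers $n\ge k$;*
- *for some $C$ and every $r>0$, $\mathcal Z_f(n)=O(e^{C\operatorname{Re}n})$ on $\{\operatorname{Re}n\ge r\}$.*

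*For fixed $r>0$ and $n=r+i\tau$ with $\tau\to+\infty$,*

$$\mathcal Z_f(n)=\sum_{\ell=1}^N\frac{i^{\operatorname{ind}(\mu_\ell)}\,e^{-n\mathcal F(\mu_\ell)}}{|\det(I-T_{\mu_\ell})|^{1/2}}\;\mu_\ell^{\otimes k}(f)+O(1/\tau). \tag{1.2}$$

*Proof.* See Section 3.3.

**Theorem 1.4 (Summability is equivalent to uniqueness).** *Under A1.1 and A1.2, the following are equivalent.*

1. *$\Phi$ has exactly one fixed point.*
2. *For every $k$ and every bounded measurable $f:E^k\to\mathbb R$, the sequence $(\mu^{n,k}(f))_n$ is Borel summable.*

*Proof.* See Section 3.3.

### 1.4 Comments on the assumptions

Asymptotic expansions at equilibrium need only a unique nondegenerate *global minimizer* of $\mathcal F$ [6, 7]. By Theorem 1.4, summability is also sensitive to metastable and unstable equilibria. Such equilibria are known to obstruct log-Sobolev inequalities that are uniform in $n$ [19, 20]. So the $1/n$ corrections to the invariant law detect an obstruction usually seen in the long-time dynamics.

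For kernels of finite rank, including case (b), our argument reduces to finite-dimensional stationary phase. The main difficulty lies in case (a).

The results concern invariant laws and two-body energies. They do not cover time-dependent marginals or the nonlinear frictions of [1]. They also leave out general non-periodic interactions $W(x-y)$ on $\mathbb R^d$, whose Gaussian fields are unbounded. Finally, A1.2 excludes continuous families of equilibria.

### 1.5 Examples

**Two-body interaction: granular media.** Let

$$H_{VW}(\mu)=\int V\,d\mu+\frac12\iint W(x-y)\,\mu(dx)\mu(dy).$$

**Proposition 1.1 (Granular media and A1.1).** *Up to an additive constant, $H_{VW}$ satisfies A1.1 in each of the following cases.*

1. *$E$ is $\mathbb R^d$ or a flat torus, and $W$ is even, periodic and Hölder continuous, with nonpositive Fourier coefficients at all nonzero frequencies.*
2. *$E=\mathbb R^d$, $W(x)=\beta|x|^2/2$ for any $\beta>0$, and $V$ is a bounded perturbation of a uniformly convex $C^2$ function.*

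The first case includes the Kuramoto model and its versions with infinitely many harmonics. The second includes double-well confinements. On a sphere, the kernel $\beta e^{\kappa x\cdot y}$ with $\beta,\kappa>0$ is another example of infinite rank.

**Quadratic attraction.** Resummation is needed even in the simplest examples.

**Proposition 1.2 (Divergence of the series).** *In Theorem 1.1, take case (b) with $d=1$, and let $V$ be even and not a quadratic polynomial. Then $\sum_jc_j(1)n^{-j}$ diverges for every $n$.*

**Quadratic repulsion.** Attraction cannot be replaced by smallness.

**Proposition 1.3 (Repulsion can destroy summability).** *There is an even polynomial $V$ on $\mathbb R$ with $V''\ge1$ such that the following holds for $K(x,y)=-\beta xy$ and every $\beta>0$. The map $\Phi$ has a single fixed point, which is nondegenerate. But for some $\xi\in\mathbb R$, the sequence $(\mu^{n,1}(\cos(\xi\,\cdot)))_n$ is not Borel summable.*

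For $\beta<1$ this example satisfies the contraction hypothesis of [1]. The three propositions are proved in Section 3.4.

## 2 Connection with Gaussian integrals

Assume A1.1. We write $K(x,y)=\varphi(x)\cdot\varphi(y)$, where $\varphi$ takes values in a separable Hilbert space $(\mathcal H,|\cdot|)$. We also equip $\mathcal H$ with a weaker norm $\|\cdot\|\le|\cdot|$.

- In case (a), $\mathcal H$ is the reproducing kernel space of $K_0$, and $\varphi(x)=K_0(\iota(x),\cdot)$. The norm $\|\cdot\|$ is a small multiple of the supremum norm.
- In case (b), $\mathcal H=\mathbb R^d$, $\varphi(x)=\sqrt\beta\,x$ and $\|\cdot\|=|\cdot|$.

Let $\|y\|_*=\sup_{\|g\|\le1}g\cdot y$, so that $|y|\le\|y\|_*$. For $h\in\mathcal H$, set

$$\Lambda(h)=\log\int e^{h\cdot\varphi}dm,\qquad \pi_h=e^{h\cdot\varphi-\Lambda(h)}m,\qquad S(h)=\tfrac12|h|^2-\Lambda(h).$$

Then $b(h):=\nabla\Lambda(h)=\pi_h(\varphi)$, and $\Sigma_h:=\nabla^2\Lambda(h)$ is the covariance of $\varphi$ under $\pi_h$.

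**Lemma 2.1.** *The following hold.*

- *(F1) Let $(e_j)$ be any orthonormal basis and let $(\zeta_j)$ be independent standard Gaussian variables. Then $G_D=\sum_{j\le D}\zeta_je_j$ satisfies $\sup_{D'\ge D}\mathbb E\|G_{D'}-G_D\|^2\to0$ as $D\to\infty$.*
- *(F2) $\sup_h\pi_h\big(e^{\|\varphi-b(h)\|_*}\big)<\infty$.*
- *(F3) $|b(h)|\le\vartheta|h|+C$ for some $\vartheta<1$.*

*Proof.* In case (a), a Gaussian field with Hölder covariance on a compact Euclidean set has a continuous version. Its orthogonal expansion therefore converges uniformly, almost surely and in $L^2$ [21, 22]. This gives (F1). Properties (F2) and (F3) hold because $\|\varphi\|_*$ is bounded.

In case (b), (F1) is trivial. Let $\pi^0_h$ and $b^0(h)$ be defined with $V_0$ in place of $V$. The measures $\pi_h^0$ are $\lambda$-strongly log-concave. So they have uniform Gaussian tails about their means, and $b^0$ is $\beta/\lambda$-Lipschitz. Since $\pi_h\le C\pi_h^0$, we obtain $|b-b^0|\le C$, and then (F2) and (F3). ∎

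On the complexification of $\mathcal H$, the dot product is extended bilinearly, and $\|g\|:=\sup_\theta\|\operatorname{Re}(e^{i\theta}g)\|$. Put

$$R_h(g)=\Lambda(h+g)-\Lambda(h)-g\cdot b(h).$$

**Lemma 2.2.** *There is $\delta_0>0$ such that $\Lambda$ and $\pi$ extend holomorphically to the tube $\{\|\operatorname{Im}z\|<\delta_0\}$. In this tube,*

$$|\pi_z|\le2\pi_{\operatorname{Re}z},\qquad |g\cdot\Sigma_zg'|\le C\|g\|\|g'\|,\qquad \|\Sigma_z\|_{\rm trace}\le C. \tag{2.1}$$

*For real $h$ and $v$ with $\|v\|<\delta_0$,*

$$\operatorname{Re}R_h(iv)\le0,\qquad |\operatorname{Im}R_h(iv)|\le C_0\|v\|^3. \tag{2.2}$$

*Proof.* Let $\bar\varphi=\varphi-b(h)$ and $X=v\cdot\bar\varphi$. Under $\pi_h$, the variable $X$ is centered, and $|X|\le\|v\|\|\bar\varphi\|_*$. By (F2),

$$|\pi_h(e^{iX})-1|\le C\|v\|^2\le\tfrac12$$

for $\|v\|<\delta_0$, if $\delta_0$ is small. Thus $\int e^{z\cdot\varphi}dm$ does not vanish in the tube, $R_h(iv)=\log\pi_h(e^{iX})$, and $|\pi_{h+iv}|\le2\pi_h$.

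The bounds (2.2) follow from $|\pi_h(e^{iX})|\le1$ and $|\pi_h(\sin X)|\le C\|v\|^3$. For $z=h+iv$ we have $\Sigma_z=\pi_z(\bar\varphi\otimes\bar\varphi)-\pi_z(\bar\varphi)\otimes\pi_z(\bar\varphi)$, so (F2) gives the rest of (2.1). ∎

By integration of (2.1), we have in the tube

$$|g\cdot(b(z)-b(z'))|\le C\|g\|\|z-z'\|,\qquad |b(z)-b(z')|\le C\|z-z'\|,\qquad |R_h(g)|\le C\|g\|^2. \tag{2.3}$$

Let $\mathcal H_D=\operatorname{span}(e_1,\dots,e_D)$, with orthogonal projection $\Pi_D$. If $h$ is a unit vector of $\mathcal H_{D'}$ orthogonal to $\mathcal H_D$, conditional Jensen gives $\|h\|^2\le\mathbb E\|G_{D'}-G_D\|^2$. Hence

$$\eta_D:=\sup\{\|h\|:\ |h|\le1,\ h\perp\mathcal H_D\}\longrightarrow0. \tag{2.4}$$

**Lemma 2.3 (Characterization of equilibria).** *The map $h\mapsto\pi_h$ is a bijection from the critical points of $S$ onto the fixed points of $\Phi$. At such a point, $S(h)=\mathcal F(\pi_h)$, and $\Sigma_h$ has the same nonzero eigenvalues as $T_{\pi_h}$.*

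*Under A1.2, there are finitely many critical points $h_1,\dots,h_N$, with $N\ge1$, and*

$$|\nabla S(h)|\ge c\min_\ell|h-h_\ell|,\qquad \|\nabla S(h)\|\ge c\min_\ell\|h-h_\ell\|. \tag{2.5}$$

*Moreover, for every $\ell$ and every $\xi\in\mathcal H$,*

$$S(h_\ell+\xi)-S(h_\ell)\ge c|\xi|^2-C\,\mathbf 1_{N>1}\min(|\xi|^2,1). \tag{2.6}$$

*Proof.* We have $\Phi(\mu)=\pi_{\mu(\varphi)}$ and $\nabla S(h)=h-b(h)$, which gives the bijection. At a critical point, $\mathcal F(\pi_h)=h\cdot b(h)-\Lambda(h)-\frac12|b(h)|^2=S(h)$. If $Ag=g\cdot(\varphi-b(h))\in L^2(\pi_h)$, then $\Sigma_h=A^*A$ and $T_{\pi_h}=AA^*$.

By (2.4), weakly convergent sequences converge in $\|\cdot\|$. By (2.3), $\Lambda$ converges along them, and $b$ converges strongly. By (F3),

$$S(h)\ge c|h|^2-C,\qquad |\nabla S(h)|\ge(1-\vartheta)|h|-C .$$

So $S$ attains its minimum. Also, every sequence along which $\nabla S\to0$ has a subsequence converging strongly to a critical point. Under A1.2, each $I-\Sigma_{h_\ell}$ is invertible. The critical set is therefore compact and discrete, hence finite.

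The first bound in (2.5) holds near each $h_\ell$ by invertibility, at infinity by (F3), and in between by the compactness just noted. For the second bound, let $u=\nabla S(h)$ and $h'=h-u=b(h)$. Then $|\nabla S(h')|=|b(h)-b(h')|\le C\|u\|$. The first bound gives $\min_\ell|h'-h_\ell|\le C\|u\|$, and so $\min_\ell\|h-h_\ell\|\le C\|u\|$.

If $N>1$, (2.6) follows from the quadratic growth of $S$ and the boundedness of its Hessian. If $N=1$, then $h_1$ is the minimizer and its Hessian is positive definite. This gives (2.6) for small $\xi$, and quadratic growth gives it for large $\xi$. Finally, a minimizing sequence converges weakly to $h_1$ with convergence of norms, hence strongly. This covers the remaining $\xi$. ∎

From now on we assume A1.2. We choose the basis so that $h_1,\dots,h_N\in\mathcal H_D$ for large $D$. If $\mathcal H$ is finite-dimensional, we simply take $\mathcal H_D=\mathcal H$.

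Fix $f:E^k\to\mathbb R$ with $|f|\le1$, and let $\psi(z)=\pi_z^{\otimes k}(f)$. Then $|\psi|\le2^k$ in the tube. Define

$$F_D(n)=\Big(\frac n{2\pi}\Big)^{D/2}\int_{\mathcal H_D}\psi(h)\,e^{-nS(h)}\,dh,\qquad\operatorname{Re}n>0 .$$

This function is holomorphic. For an integer $n\ge k$, Gaussian integration and dominated convergence give

$$F_D(n)=\int f(x_1,\dots,x_k)\exp\Big(\frac1{2n}\Big|\Pi_D\sum_{j\le n}\varphi(x_j)\Big|^2\Big)dm^{\otimes n}\ \xrightarrow[D\to\infty]{}\ Z_n\mu^{n,k}(f). \tag{2.7}$$

The gradient of the restriction of $S$ to $\mathcal H_D$ is $h-\Pi_Db(h)$. For every $\ell$, it differs from $\nabla S(h)$ by $(I-\Pi_D)(b(h)-b(h_\ell))$, whose $\|\cdot\|$-norm is at most $C\eta_D\|h-h_\ell\|$. So for large $D$, the restriction satisfies the second bound in (2.5), with $c/2$ in place of $c$. It also inherits (2.1)–(2.3) and (2.6).

## 3 Proof of main theorems

We use three classical results.

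**(G) Gaussian isoperimetry** [21]. Let $G$ be a standard Gaussian vector in $\mathbb R^D$, and suppose $\mathbb P(G\in A)\ge\frac12$. Then $\mathbb P(\operatorname{dist}(G,A)>t)\le e^{-t^2/2}$ for all $t\ge0$.

**(NS) The Nevanlinna–Sokal theorem** [23]. Let $r>0$, and let $F$ be holomorphic on $\{\operatorname{Re}n>r\}$. Suppose that there, for all $J\ge0$,

$$\Big|F(n)-\sum_{j<J}c_jn^{-j}\Big|\le AC^JJ!\,|n|^{-J}.$$

Then $\mathcal B(t)=\sum_j c_jt^j/j!$ extends holomorphically to $\mathbb S_{1/C}$ and is $O(e^{r|t|})$ on every narrower half-strip. Moreover $F(n)=n\int_0^\infty e^{-nt}\mathcal B(t)dt$ for $\operatorname{Re}n>r$.

**(U) Uniqueness.** Let $F$ be holomorphic and $O(e^{C\operatorname{Re}n})$ on a right half-plane. If $F$ vanishes on an infinite arithmetic progression of positive integers, then $F=0$. This follows from the Blaschke condition for the bounded function $e^{-Cn}F(n)$.

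### 3.1 Estimates independent of the dimension

In this subsection we work in $\mathcal H_D$ with $D$ large. The symbols $\nabla S$, $b$ and $\Sigma$ refer to the restricted functions. Constants do not depend on $D,n,k,f$ or on the order of expansion.

**The contour.** For $\operatorname{Re}n>0$, write

$$n=\frac{\alpha}{(1-ia)^2},\qquad a=\tan\Big(\frac{\arg n}2\Big)\in(-1,1),\qquad\alpha=(1+a^2)|n| .$$

Set

$$w=\frac{\operatorname{Re}n}\alpha=\frac{1-a^2}{(1+a^2)^2},\qquad\text{so that}\qquad 1-w=\frac{a^2(3+a^2)}{(1+a^2)^2}\ge a^2 .$$

Fix $\delta<\delta_0$ with $64C_0\delta\le1$. Let $P$ be the nearest-point projection, for the Euclidean norm $|\cdot|$, onto the convex set $\{\|g\|\le\delta\}$. Define

$$v(h)=P(\nabla S(h)),\qquad\gamma(h)=h-ia\,v(h).$$

The map $v$ is bounded and Lipschitz, and $\gamma$ takes values in the tube. For fixed $D$ and $n$, the function $\Omega=\psi e^{-nS}$ has Gaussian decay on $\{\|\operatorname{Im}z\|\le\delta\}$. Hence

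$$\int\Omega(h)\,dh=\int\Omega(\gamma(h))\det \gamma'(h)\,dh .$$

Indeed, for smooth $v$ and $\gamma_t=\mathrm{id}-itv$, the $t$-derivative of $\Omega(\gamma_t)\det\gamma_t'$ is the divergence of $\Omega(\gamma_t)\operatorname{adj}(\gamma_t')\,\partial_t\gamma_t$. The Lipschitz case follows by mollification, which preserves $\|v\|\le\delta$.

The analytic map $\nabla S$ has an invertible differential at $h_1$, so it is a local diffeomorphism off a null set. The chain rule therefore gives $\gamma'=I-iaP'(I-\Sigma_h)$ almost everywhere. Since $P$ is the $1$-Lipschitz gradient of a convex function, $P'$ is symmetric with spectrum in $[0,1]$. Factoring out $I-iaP'$ gives

$$|\det\gamma'|\le(1+a^2)^{D/2}\,\big|\det\big(I+ia(I-iaP')^{-1}P'\Sigma_h\big)\big|\le(1+a^2)^{D/2}e^{\operatorname{tr}\Sigma_h}.$$

Partition $\mathcal H_D$ into measurable cells $E_1,\dots,E_N$ such that $h_\ell$ is a $\|\cdot\|$-nearest critical point on $E_\ell$. With $G=G_D$, we obtain

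$$F_D(n)=\sum_{\ell=1}^Ne^{-nS(h_\ell)}I_\ell(n),\qquad I_\ell(n)=\mathbb E\Big[\mathbf 1_{E_\ell}(h_\ell+x)\,\Psi(x)\,e^{\alpha U(x)}\Big],\quad x=\frac G{\sqrt\alpha}. \tag{3.1}$$

Here, with $\gamma$ and $\gamma'$ evaluated at $h_\ell+x$,

$$\Psi(x)=\frac{\psi(\gamma)\det\gamma'}{(1-ia)^D},\qquad U(x)=\frac{x\cdot x}2-\frac{S(\gamma)-S(h_\ell)}{(1-ia)^2}.$$

The determinant bound and (2.1) give $|\Psi|\le C2^k$.

**The key inequality.** Let $\varrho_s(x)$ be the Euclidean distance from $x$ to $\{\|g\|\le s\}$, and let $q(t)=\min(t,t^2)$.

**Lemma 3.1.** *There are $c,C,s_0>0$ such that the following holds. If $0<s\le s_0$, $h_\ell+x\in E_\ell$ and $\varrho=\varrho_s(x)$, then*

$$\operatorname{Re}U(x)\le\frac{\varrho^2}2-c\,q(\varrho)-c\,w\varrho^2+Cs^2+Cw\,\mathbf 1_{N>1}\min(\varrho^2,1).$$

*Proof.* Write $h=h_\ell+x$, $R=R_{h_\ell}$ and $y=b(h)-b(h_\ell)$. Let $u=\nabla S(h)=x-y$ and $v=Pu$.

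*Step 1: reduction to two terms.* We have

$$S(\gamma)-S(h_\ell)=\frac{|x|^2}2-R(x)-\frac{a^2}2|v|^2-ia\,v\cdot u-R_h(-iav).$$

Multiply by $(1-ia)^{-2}=(1-a^2+2ia)/(1+a^2)^2$ and take real parts. Using (2.2) and the projection inequality $|v|^2\le v\cdot u$, we find

$$\operatorname{Re}U(x)\le w\,R(x)+(1-w)\,\Theta,\qquad \Theta:=\frac{|x|^2-v\cdot u}2+2C_0\|v\|^3. \tag{3.2}$$

*Step 2: the term $R(x)$.* Write $x=g+\xi$ with $\|g\|\le s$ and $|\xi|=\varrho$. By (2.3), $R(x)\le R(\xi)+Cs(\varrho+s)$. Also $R(\xi)=\frac12\varrho^2-(S(h_\ell+\xi)-S(h_\ell))$. So (2.6) and Young's inequality give

$$R(x)\le\frac{\varrho^2}2-c\varrho^2+Cs^2+C\,\mathbf 1_{N>1}\min(\varrho^2,1). \tag{3.3}$$

*Step 3: the term $\Theta$.* Set

$$Q_s(x)=\sup_{\|g\|\le s}\Big(g\cdot x-\frac{|g|^2}2\Big)=\frac{|x|^2-\varrho_s(x)^2}2,\qquad e=\varrho_s(u),\qquad p=e\min(e,\delta/4).$$

Since $h\in E_\ell$, (2.5) gives $\|x\|\le C\|u\|\le C(s+e)$. By (2.3), $g\cdot y\le Cs\|x\|$ whenever $\|g\|\le s$. Therefore

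$$\frac{|x|^2}2=\frac{\varrho^2}2+Q_s(x)\le\frac{\varrho^2}2+Q_s(u)+Cs(s+e). \tag{3.4}$$

If $\|g\|\le\delta/2$, the projection inequality $(u-v)\cdot(2g-v)\le0$ gives

$$2g\cdot u\le v\cdot u+2g\cdot v-|v|^2\le v\cdot u+|g|^2 .$$

Hence $\frac12v\cdot u\ge Q_{\delta/2}(u)$.

Suppose $s\le\delta/4$. Start at the point of $\{\|g\|\le s\}$ nearest to $u$, and move towards $u$ by the Euclidean distance $\min(e,\delta/4)$. Because $\|\cdot\|\le|\cdot|$, the new point lies in $\{\|g\|\le\delta/2\}$. So $\varrho_{\delta/2}(u)\le e-\min(e,\delta/4)$, and

$$\tfrac12v\cdot u\ge Q_s(u)+\tfrac12p. \tag{3.5}$$

Next, $v=u$ when $\|u\|\le\delta$, so $\|v\|\le\min(s+e,\delta)$ in all cases. It follows that $\|v\|^3\le\delta(2s^2+8p)$. By the choice of $\delta$, we get $2C_0\|v\|^3\le Cs^2+p/4$. Together with (3.4) and (3.5), this gives

$$\Theta\le\frac{\varrho^2}2-\frac p4+Cs(s+e).$$

If $s_0$ is small, then $Cse\le p/8+C's^2$. For $e\le\delta/4$ this is Young's inequality, and for $e>\delta/4$ it follows from $Cs_0\le\delta/32$. Finally, $\varrho\le e+|y|\le C(e+s)$, so $q(\varrho)\le C(p+s^2)$. Thus

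$$\Theta\le\frac{\varrho^2}2-c\,q(\varrho)+Cs^2. \tag{3.6}$$

Insert (3.3) and (3.6) into (3.2), and use $\varrho^2\ge q(\varrho)$. ∎

Choose $w_0\in(0,1)$ so small that, for $w\le w_0$, the last term in Lemma 3.1 is at most half of $c\,q(\varrho)$. We call $n$ *admissible* if $\operatorname{Re}n>0$ and either $N=1$ or $w\le w_0$. For admissible $n$, that last term can be dropped after decreasing $c$.

**Proposition 3.2.** *There are $C,n_0>0$ such that the following hold.*

*(i) For every $r>0$, we have $|I_\ell(n)|\le C_r2^ke^{C\operatorname{Re}n}$ on $\{\operatorname{Re}n\ge r\}$.*

*(ii) There are coefficients with $|c_{\ell,j}(a)|\le2^kC^{j+1}j!$ such that, for all admissible $n$ with $|n|\ge n_0$ and all $J\ge0$,*

$$\Big|I_\ell(n)-\sum_{j<J}c_{\ell,j}(a)\,n^{-j}\Big|\le2^kC^{J+1}J!\,|n|^{-J}. \tag{3.7}$$

*(iii) In (ii), if $a\ge0$, then*

$$c_{\ell,0}(a)=i^{\nu}\,|\det(I-\Sigma_{h_\ell})|^{-1/2}\,\psi(h_\ell),$$

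*where $\nu$ is the number of eigenvalues of $\Sigma_{h_\ell}$ larger than $1$.*

*Proof.* By (F1), there is $M$, independent of $D$, with $\mathbb P(\|G\|\le M)\ge\frac12$. Let $\rho=\varrho_M(G)$. Then $\|G\|\le M+\rho$, and (G) gives $\mathbb P(\rho>t)\le e^{-t^2/2}$. Integrating this tail bound shows that, for every $c>0$,

$$\mathbb E\,e^{\rho^2/2-c\rho}\le C,\qquad \mathbb E\big[e^{(1/2-c)\rho^2}\|G\|^{2J}\big]\le C^{J+1}J!\,, \tag{3.8}$$

where $C$ depends on $c$ and $M$ only.

For $|n|\ge n_0$ large, apply Lemma 3.1 with $s=M/\sqrt\alpha$. On the event in (3.1),

$$\alpha\operatorname{Re}U(G/\sqrt\alpha)\le\frac{\rho^2}2-c\min(\rho^2,\sqrt\alpha\,\rho)+C+C\operatorname{Re}n. \tag{3.9}$$

The last term is absent when $n$ is admissible.

*Proof of (i).* For $|n|\ge n_0$, combine (3.8) and (3.9).

For $|n|<n_0$ and $\operatorname{Re}n\ge r$, we have $r\le\alpha\le2n_0$ and $w\ge r/(2n_0)$. Lemma 3.1 with $s=s_0$ gives

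$$\alpha\operatorname{Re}U(G/\sqrt\alpha)\le\big(\tfrac12-c_r\big)\varrho_{s_0\sqrt r}(G)^2+C_r .$$

By (F1), there is $D_0$ such that $\|G_D-G_{D_0}\|\le s_0\sqrt r$ with probability at least $3/4$, for all $D\ge D_0$. Also $|G_{D_0}|\le2\sqrt{D_0}$ with probability at least $3/4$. So the $1$-Lipschitz function $\varrho_{s_0\sqrt r}(G)$ has a median bounded uniformly in $D$. Now (G) gives (i).

*Proof of (ii).* For real $x$ with $\|x\|$ small, $h_\ell+x$ lies in $E_\ell$ and the projection is inactive. With $y=b(h_\ell+x)-b(h_\ell)$ and $z=(1-ia)x+iay$, we then have

$$U(x)=-\frac{ia\,x\cdot y}{1-ia}+\frac{\frac12a^2\,y\cdot y+R_{h_\ell}(z)}{(1-ia)^2},\qquad \Psi(x)=\psi(h_\ell+z)\det\Big(I+\frac{ia\,\Sigma_{h_\ell+x}}{1-ia}\Big).$$

By (2.1) and (2.3), these formulas extend holomorphically to a complex $\|\cdot\|$-ball of fixed radius. On that ball, $|U(x)|\le C\|x\|^2$ and $|\Psi|\le C2^k$. Let $U^\circ$ be the quadratic part of $U$. Cauchy's estimate gives $|U(x)-U^\circ(x)|\le C\|x\|^3$ on a smaller ball.

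Apply Lemma 3.1 with $x=tG$ and $s=tM$, divide by $t^2$, and let $t\downarrow0$. For admissible $n$, this gives

$$\operatorname{Re}U^\circ(G)\le\big(\tfrac12-c\big)\rho^2+C. \tag{3.10}$$

Fix a small $\delta_1>0$. The function

$$Y_G(t)=\Psi(tG)\exp\big(U(tG)/t^2\big)=\sum_{l\ge0}Y_l(G)\,t^l$$

is holomorphic on the disc $|t|\,\|G\|\le2\delta_1$. By (3.10), its modulus there is at most

$$C2^k\exp\Big(\big(\tfrac12-c\big)\rho^2+C\delta_1(M+\rho)^2\Big)\le \bar Y:=C2^ke^{(1-c)\rho^2/2},$$

provided $\delta_1$ is small enough. Thus $|Y_l(G)|\le\bar Y(\|G\|/2\delta_1)^l$. Since $Y_{-G}(t)=Y_G(-t)$, the odd coefficients have mean zero.

Now take $t=\alpha^{-1/2}$ and distinguish two events.

- On $\{t\|G\|\le\delta_1\}$, the integrand in (3.1) equals $Y_G(t)$. It differs from $\sum_{l<2J}Y_l(G)t^l$ by at most $2\bar Y(t\|G\|/\delta_1)^{2J}$.
- On $\{t\|G\|>\delta_1\}$, this Taylor polynomial is itself bounded by $2\bar Y(t\|G\|/\delta_1)^{2J}$. Moreover $\rho\ge\delta_1\sqrt\alpha/2$ if $n_0$ is large. So (3.9) bounds the integrand in (3.1) by $C2^ke^{-c\alpha}e^{\rho^2/2-c\rho}$.

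Take expectations, and use (3.8) and $e^{-c\alpha}\le J!\,(c\alpha)^{-J}$. This proves (3.7) and the coefficient bound, with

$$c_{\ell,j}(a)=(1-ia)^{-2j}\,\mathbb E\,Y_{2j}(G).$$

*Proof of (iii).* Diagonalize $I-\Sigma_{h_\ell}$. For an eigenvalue $\kappa$, set $\omega=(1-ia\kappa)/(1-ia)$. The corresponding coordinate contributes the factor

$$\omega\,\mathbb E\,e^{(1-\kappa\omega^2)\zeta^2/2}=\frac{\omega}{\sqrt{\kappa\omega^2}}$$

to $\mathbb E\,Y_0(G)$, where $\zeta$ is standard Gaussian. Here $\operatorname{Re}(\kappa\omega^2)>0$, by the integrability that (3.10) provides, and the square root has positive real part.

If $\kappa>0$, then $\operatorname{Re}\omega>0$ and the factor is $\kappa^{-1/2}$. If $\kappa<0$, then $a>0$ and $\operatorname{Im}\omega>0$. The square root is then $-i|\kappa|^{1/2}\omega$, and the factor is $i|\kappa|^{-1/2}$. ∎

**Passage to the limit.** By (3.1) and Proposition 3.2(i), the functions $F_D$ are locally bounded on $\{\operatorname{Re}n>0\}$, uniformly in $D$. By Montel's theorem, a subsequence converges to a holomorphic function $\mathcal Z_f$. This limit is $O(e^{C\operatorname{Re}n})$ on each half-plane $\{\operatorname{Re}n\ge r\}$. By (2.7), it equals $Z_n\mu^{n,k}(f)$ at the integers $n\ge k$. By (U), these properties determine it.

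### 3.2 Proof of main results for a unique equilibrium

*Proof of Theorem 1.1.* Here $N=1$, and $I_1(n)=e^{nS(h_1)}F_D(n)$ is holomorphic.

We first show that $c_{1,j}(a)$ does not depend on $a$. Suppose this is known for the orders below $j$. By (3.7), as the real number $\theta$ tends to $+\infty$,

$$(\theta n)^j\Big(I_1(\theta n)-\sum_{l<j}c_{1,l}\,(\theta n)^{-l}\Big)\longrightarrow c_{1,j}(a),$$

locally uniformly in $n$. The limit is holomorphic and constant along rays, so it is constant.

Now let $D\to\infty$ along a subsequence for which every coefficient converges, and call the limits $c_j(f)$. The function $\tilde{\mathcal Z}_f(n)=e^{n\mathcal F(\mu_\infty)}\mathcal Z_f(n)$ then satisfies (3.7), with these coefficients, for $\operatorname{Re}n>0$ and $|n|\ge n_0$. Since $\Pi_D\Sigma_{h_1}\Pi_D\to\Sigma_{h_1}$ in trace norm, Proposition 3.2(iii) and Lemma 2.3 give the value of $c_0(f)$.

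Fix $r>0$. On $\{\operatorname{Re}n>r,\ |n|<n_0\}$, the function $\tilde{\mathcal Z}_f$ is bounded. On that set, for $0\le j\le J$,

$$\frac{C^jj!}{|n|^j}\le\frac{C^JJ!}{|n|^J}\cdot\frac{(n_0/C)^{J-j}}{(J-j)!}.$$

Summing over $j$ shows that the hypothesis of (NS) holds on all of $\{\operatorname{Re}n>r\}$. The constant $A$ depends on $r$, but $C$ does not. Since $r$ is arbitrary, (NS) gives the assertions about $\mathcal B_f$, with $\sigma=1/(2C)$, and both formulas for every $n\ge k$.

It remains to show that the quotient is Borel summable. Let $\mathcal L$ denote the Laplace transform. We have $\tilde{\mathcal Z}_1=c_0(1)(1+\mathcal Lg)$, where $g=\mathcal B_1'/c_0(1)$ satisfies $|g(t)|\le Ae^{|t|}$ on $\mathbb S_{\sigma/2}$. This set is convex, so convolution along segments is defined on it, and

$$|g^{*p}(t)|\le \frac{A^p|t|^{p-1}e^{|t|}}{(p-1)!}.$$

Hence $\tilde g=\sum_{p\ge1}(-1)^pg^{*p}$ is holomorphic there and has exponential growth. For large $n$ we have $(1+\mathcal Lg)^{-1}=1+\mathcal L\tilde g$. Therefore

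$$\mu^{n,k}(f)=\frac{n}{c_0(1)}\,\mathcal L\big(\mathcal B_f+\mathcal B_f*\tilde g\big)(n),$$

which is (1.1). ∎

*Proof of Theorem 1.2.* By [1, Theorem 1.1], $\Phi$ is a strict contraction of $(\mathcal P_1(\mathbb R^d),\mathcal W_1)$. Every fixed point is $\underline\lambda$-strongly log-concave, and so lies in $\mathcal P_1(\mathbb R^d)$. Thus there is exactly one fixed point $\mu_\infty$. It satisfies the Poincaré inequality with constant $1/\underline\lambda$.

Suppose $T_{\mu_\infty}u=u$. Then

$$u(x)-u(x')=\operatorname{Cov}_{\mu_\infty}\big(K(x,\cdot)-K(x',\cdot),\,u\big).$$

The first argument of this covariance is $L|x-x'|$-Lipschitz. By the Poincaré inequality, $u$ is Lipschitz with constant $L\|u\|_{L^2(\mu_\infty)}/\sqrt{\underline\lambda}$. A second application gives $\|u\|_{L^2(\mu_\infty)}\le(L/\underline\lambda)\|u\|_{L^2(\mu_\infty)}$, so $u=0$. Hence $\mu_\infty$ is nondegenerate, and Theorem 1.1 applies. ∎

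### 3.3 Proof of main results for several equilibria

*Proof of Theorem 1.3.* Finiteness is part of Lemma 2.3, and $\mathcal Z_f$ was constructed at the end of Section 3.1.

For $n=r+i\tau$ with $\tau$ large, we have $w\le r/\tau\le w_0$, so $n$ is admissible. Insert (3.7) with $J=1$ and Proposition 3.2(iii) into (3.1). The error is $O(1/\tau)$, uniformly in $D$.

As $D\to\infty$, $\Pi_D\Sigma_{h_\ell}\Pi_D$ converges to $\Sigma_{h_\ell}$ in trace norm. So the determinants converge. The indices also converge, because $1$ is not an eigenvalue of the limit. Lemma 2.3 now gives (1.2). ∎

*Proof of Theorem 1.4.* The implication $1\Rightarrow2$ is Theorem 1.1.

Assume 2, and suppose that $N\ge2$. For $j\ne\ell$, choose a bounded function $g_{\ell j}$ with $\mu_\ell(g_{\ell j})=1$ and $\mu_j(g_{\ell j})=0$. Put $k=N-1$ and $f_\ell=\bigotimes_{j\ne\ell}g_{\ell j}$. Then $\mu_j^{\otimes k}(f_\ell)=\mathbf 1_{j=\ell}$.

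Let $A_\ell(n)$ be the Borel sum (1.1) of $\mu^{n,k}(f_\ell)$, and let $A_\ell(\infty)$ be its limit at infinity. The identity $A_\ell\mathcal Z_1=\mathcal Z_{f_\ell}$ holds at all large integers. By (U), it holds on a right half-plane.

Fix a vertical line $n=r+i\tau$ in that half-plane. Let $\varepsilon_\ell(\tau)$ be the coefficient of $\mu_\ell^{\otimes k}(f)$ in (1.2). It is a nonzero constant times $e^{-i\tau\mathcal F(\mu_\ell)}$. By (1.2),

$$A_\ell(\infty)\sum_j\varepsilon_j(\tau)-\varepsilon_\ell(\tau)\longrightarrow0\qquad\text{as }\tau\to+\infty .$$

A finite trigonometric sum that tends to zero vanishes identically. So every $\varepsilon_\ell$ is a nonzero multiple of the same function $\sum_j\varepsilon_j$. This forces all the values $\mathcal F(\mu_\ell)=S(h_\ell)$ to be equal.

Every critical point of $S$ is therefore a global minimizer. There are at least two, each has a positive definite Hessian, and $S$ satisfies the Palais–Smale condition by (2.5). The mountain pass theorem [24] then gives a critical point at a strictly higher level. This is a contradiction. ∎

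### 3.4 Proofs related to the examples

*Proof of Proposition 1.1.* In case 1, let $\bar W$ be the mean of $W$ over a period. The kernel $\bar W-W(x-y)$ is Hölder continuous and positive semidefinite on the torus, so (a) holds. In case 2, the interaction energy equals

$$\frac\beta2\int|x|^2d\mu-\frac\beta2\Big|\int x\,d\mu\Big|^2 .$$

So (b) holds with the confinement $V+\beta|x|^2/2$. ∎

*Proof of Proposition 1.2.* The function $S$ is even, $S(0)=0$, and $0$ is its only critical point. By nondegeneracy, there is an odd real-analytic increasing diffeomorphism $\eta$ of $\mathbb R$ with $S(\eta(t))=t^2/2$. Write $\eta'(t)=\sum_j\eta_jt^{2j}$ near $0$. Then

$$Z_n=\sqrt{\frac n{2\pi}}\int e^{-nt^2/2}\,\eta'(t)\,dt,$$

and Laplace's method gives $c_j(1)=(2j-1)!!\,\eta_j$.

Suppose the series converges for some $n$. Then $|\eta_j|\le C^{j+1}/j!$, so the germ of $\eta$ at $0$ extends to a nonconstant entire function. The function $\mathcal M(z)=\int e^{\sqrt\beta zx}m(dx)$ is entire, even, and of order at most $2$. The identity

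$$\mathcal M(\eta(t))=e^{(\eta(t)^2-t^2)/2}$$

holds near $0$, hence on $\mathbb C$. So $\eta$ omits every zero of $\mathcal M$.

These zeros come in pairs $\pm z$ with $z\ne0$. By Picard's theorem, $\mathcal M$ therefore has no zeros. Hadamard's factorization theorem then shows that $m$ is Gaussian, contrary to the assumption on $V$. ∎

*Proof of Proposition 1.3.* Take $V(x)=x^2/2+x^{2p}+\text{const}$, and let $\chi$ be the characteristic function of $m$. As $p\to\infty$, $m$ tends to a Gaussian law truncated to $[-1,1]$. The characteristic function of this limit is $c\sin(s)/s+O(s^{-2})$ with $c>0$. We may therefore fix $p$ so that $\chi$ takes a negative value.

The mean of $\Phi(\mu)$ is a decreasing function of the mean of $\mu$, so $m$ is the only fixed point. It is nondegenerate because $T_m\le0$.

For $\operatorname{Re}n>1$, define the bounded holomorphic functions

$$N_\pm(n,\xi)=\int_{\{\pm\chi>0\}}\big(e^{-s^2/2\beta}|\chi(s)|\big)^n\,\frac{\chi(s+\xi)}{\chi(s)}\,ds .$$

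Writing $\exp(-\beta(\sum_j x_j)^2/2n)$ as a Gaussian Fourier integral gives, for integers $n\ge2$,

$$\mu^{n,1}(\cos(\xi\,\cdot))=\frac{N_+(n,\xi)+(-1)^nN_-(n,\xi)}{N_+(n,0)+(-1)^nN_-(n,0)} .$$

Suppose this sequence is Borel summable for every $\xi$, with Borel sum $A_\xi$. Apply (U) separately to the even and the odd integers. Adding and subtracting the two resulting identities gives, for large real $n$,

$$\frac{N_-(n,\xi)}{N_-(n,0)}=A_\xi(n)=\frac{N_+(n,\xi)}{N_+(n,0)} .$$

As $n\to\infty$, the weight in $N_+$ concentrates at $s=0$, so the right side tends to $\chi(\xi)$. The weight in $N_-$ concentrates on the maximizers of $e^{-s^2/2\beta}|\chi(s)|$ over $\{\chi<0\}$. These form a compact subset of $\{\chi<0\}$. Outside any neighbourhood of this subset, both integrals defining the left side are relatively exponentially small.

Passing to a subsequence, we obtain a probability measure $\varpi$ on that compact set such that

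$$\chi(\xi)=\int\frac{\chi(s+\xi)}{\chi(s)}\,\varpi(ds)\qquad\text{for all }\xi .$$

By uniqueness of Fourier transforms and continuity, $\int e^{isx}\chi(s)^{-1}\varpi(ds)=1$ for every $x$. At $x=0$ the left side is negative, a contradiction. ∎
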